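# Preemptive Scheduling of a Multiclass Make-to-Order/-Stock $M/M/1$ Queue Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the computational complexity of scheduling one machine that makes several products, with Poisson demands, exponential production times and preemption, under the long-run average cost criterion. The number of products is part of the input. Contributions include: (i) a proof that, with finite storage capacities, locating the optimal cost to a tolerance given in binary is EXP-complete; (ii) an unconditional proof that no polynomial-time rule, of index type or otherwise, gives an optimal stationary policy for every instance; (iii) PSPACE-hardness with polynomially bounded data and inverse-polynomial tolerance, which excludes a fully polynomial approximation scheme unless P = PSPACE; and (iv) NP-hardness of choosing the best hedging point for the marginal productivity index policy. The hardness results (i)–(iii) need only two distinct production rates. They hold for the pure make-to-stock and the combined make-to-order/make-to-stock models with *linear* costs, and for the pure make-to-order model with convex costs having two linear pieces.

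**Keywords:** Stochastic scheduling, multiclass queue, make-to-order, make-to-stock, restless bandit, index policy, hedging point, computational complexity.

## 1 Introduction

This paper addresses the question behind the literature on scheduling a multi-product *make-to-order (MTO)/make-to-stock (MTS)* facility: does the problem have a tractable solution? With linear costs and no stock it does, namely the $c\mu$ rule. We show that room for one finished unit per product makes the problem provably intractable. So does one kink in each holding cost function.

Our starting point is Niño-Mora (2004), who formulates the combined MTO/MTS problem as a *restless bandit problem* in the sense of Whittle (1988). He derives a hedging point and *marginal productivity index (MPI)* policy, together with a lower bound on the optimal *long-run average (LRA)* cost. See also Niño-Mora (2006). In his sixteen two-product experiments the policy is within 1% of optimal, and it often agrees with the optimum to three decimals. The bound is off by up to 53%. One may therefore hope that a refined index is exactly optimal, or that a stronger tractable relaxation is tight.

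In the MTS case, the search for such a solution goes back to Zheng and Zipkin (1990), Wein (1992) and Veatch and Wein (1996). Ha (1997) and de Véricourt et al. (2000) characterize parts of the optimal policy for two products. In the MTO case with convex costs, Van Mieghem (1995) proves heavy-traffic optimality of the generalized $c\mu$ rule, and Ansell et al. (2003) develop a Whittle index policy. For the related model with age-dependent costs, Gurushankar et al. (2026) identify an optimal nondecreasing index policy in a special case.

The usual reference for intractability is Papadimitriou and Tsitsiklis (1999); see the review by Niño-Mora (2023). They prove that controlling a closed queueing network is EXP-complete, and that the restless bandit problem is PSPACE-hard. Guha et al. (2010) and Witter and Hellerstein (2024) give further hardness results for restless bandits. Moseley et al. (2026) prove hardness of computing optimal values in stochastic parallel-machine scheduling, leaving open the hardness of the policy itself. None of these results applies to our model. The network and bandit reductions rely on freedom to design the routing or the projects' dynamics. Here there is a single server and no routing, and with linear costs each product is a birth–death process described by four numbers and a storage capacity. We know of no earlier hardness result for this model.

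Our proof uses the set of out-of-stock products as the memory of a computation. At light load, congestion cost contains the square of the total demand rate of these products. Suitable holding costs turn that square into a penalty for violating one linear equation. We design the demand rates so that keeping the equation satisfied amounts to playing a game against nature, with demand arrivals as the coin tosses.

Several ingredients are borrowed. Games against nature are due to Papadimitriou (1985), and the hard games we need come from Shamir (1992) and Goldwasser et al. (2015). The hardness of moving among solutions of a subset-sum equation was shown, in a deterministic setting, by Cardinal et al. (2020). Steady-state bounds from quadratic test functions follow Bertsimas et al. (1994) and Kumar and Kumar (1994).

### 1.1 Contributions

For the preemptive $M/M/1$ model under the LRA criterion, with the number of products part of the input, we prove: (i) EXP-completeness of approximating the optimal cost to a tolerance given in binary, for finite storage capacities, with hardness also for unlimited storage; (ii) an unconditional superpolynomial lower bound on the time needed to compute the actions of an optimal stationary policy; (iii) PSPACE-hardness of the approximate versions of both tasks with polynomially bounded data and inverse-polynomial tolerance; and (iv) NP-hardness of optimizing the MPI policy's hedging point, with a two-product example where the descent algorithm of Niño-Mora (2004) stops at a suboptimal point.

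### 1.2 Structure of the paper

Section 2 describes the model and states the main results. Section 3 introduces an auxiliary selection problem and embeds games in it. Section 4 transfers the construction to the queue. Section 5 gives the exponential-time algorithm and treats hedging-point computation.

## 2 Motivating problem and main results

A machine makes products $k=0,1,\dots,K$. Unit demands for product $k$ form a Poisson process of rate $\lambda_k>0$, and its production times are exponential with rate $\mu_k$. These are all independent, and $\rho\triangleq\sum_k\lambda_k/\mu_k<1$.

The state $x_k$ of product $k$ is its backorder level minus its stock. It satisfies $x_k\ge -s_k$, where $s_k\in\{0,1,\dots,\infty\}$ is the storage capacity. The product is MTO if $s_k=0$ and MTS otherwise. An action $u$ either idles the machine or works on a product $k$ with $x_k>-s_k$. Costs accrue at rate $h(\mathbf x)=\sum_k h_k(x_k)$.

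**Assumption 2.1** *The rates are rational. Each $h_k$ is the maximum of finitely many affine functions with rational coefficients, vanishes at $0$, and is positive in all other states.*

Costs are *linear* if $h_k(j)=b_kj^++c_kj^-$, with backorder cost $b_k$ and holding cost $c_k$.

Fix any initial state. A policy is *admissible* if it is nonanticipative, possibly preemptive, and stable in the sense that $\sup_t\mathbb E|\mathbf X(t)|^2<\infty$. Let

$$f^\pi\triangleq\limsup_{t\to\infty}\frac1t\,\mathbb E^\pi\!\int_0^t h(\mathbf X(t'))\,dt',\qquad f^*\triangleq\inf_{\pi\text{ admissible}} f^\pi .$$

A policy is *stationary* if its action is a function of the current state. It is *$\delta$-optimal* if it is admissible and $f^\pi\le f^*+\delta$.

We consider three families of instances. In each of them $\mu_1=\dots=\mu_K=1$.

- **(F1) Combined MTO/MTS.** Costs are linear, $b_1=\dots=b_K$, $s_0=0$, and $s_1=\dots=s_K=1$.
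- **(F2) Pure MTS.** Costs are linear, $b_1=\dots=b_K$, and all products have a common capacity, fixed in advance in $\{1,2,\dots,\infty\}$.
- **(F3) Pure MTO.** Each $h_k$ is convex and increasing, and is affine on $\{1,2,\dots\}$.

Recall that EXP is the class of languages decidable in time $2^{\mathrm{poly}}$, and that P $\ne$ EXP.

**Theorem 2.2** *Fix one of the families* (F1)–(F3) *and a language $L\in\mathrm{EXP}$. A polynomial-time algorithm maps each word $w$ to an instance in the family, a state $\mathbf x^\star$, and rationals $\bar f$ and $\delta>0$, with the following properties.*

(a) *If $w\in L$, then $f^*\le\bar f-2\delta$, and every $\delta$-optimal stationary policy works on product $0$ in state $\mathbf x^\star$.*

(b) *If $w\notin L$, then $f^*\ge\bar f+2\delta$, and every $\delta$-optimal stationary policy works on product $1$ in state $\mathbf x^\star$.*

(c) *If $L\in\mathrm{PSPACE}$, the algorithm can be chosen so that $1/\delta$, $f^*$, and the numerators and denominators of all rates and cost coefficients are bounded by a polynomial in $|w|$.*

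The state $\mathbf x^\star$ is simple. In (F1), one order for product $0$ is waiting, products $1$ and $2$ are out of stock with no backorders, and all other products are in stock.

**Theorem 2.3** *Under Assumption 2.1 and with finite storage capacities, $f^*$ can be computed to within $\delta$ in time $2^{\mathrm{poly}(N)}$, where $N$ is the binary length of the instance and $\delta$.*

**Corollary 2.4** *The following hold in each of the families* (F1)–(F3).

(a) *Deciding whether $f^*\le\bar f-\delta$ or $f^*\ge \bar f+\delta$, given that one of them holds, is EXP-hard. With finite capacities it is EXP-complete.*

(b) *There is $c>0$ such that no algorithm running in time $O(2^{N^c})$ on inputs of length $N$ computes $f^*$, or computes the action of an optimal stationary policy in a given state.*

(c) *Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm running in time polynomial in $N$ and $1/\eta$ approximates $f^*$ within a factor $1+\eta$, or computes the actions of an admissible stationary policy costing at most $(1+\eta)f^*$. This holds even for data written in unary.*

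*Proof.* Part (a) combines the two theorems. For (b), apply Theorem 2.2 to a language decidable in time $O(2^{2n})$ but not $O(2^n)$, which exists by the time hierarchy theorem. For (c), apply Theorem 2.2(c), where $\delta/f^*$ is at least inverse polynomial. $\square$

**Remark 2.5** In words, no index computable in polynomial time is always optimal, even if it may depend on the data and states of all products. Likewise, no lower bound computable in polynomial time is always tight. The hard instances have many products, light load and small gaps. Our results thus do not exclude approximation within a fixed factor, and they are consistent with the good numerical record of the MPI policy. They do not cover the model in which preemption is forbidden.

We will analyze policies in steady state. Let $\mathcal L^u$ be the generator under action $u$. Given an admissible $\pi$, take a limit point of its expected empirical state–action distributions, along times attaining the limit superior in $f^\pi$. Denote this *steady-state law* of $(\mathbf x,u)$ by $\mathbb P$. The second-moment bound gives tightness and uniform integrability of $|\mathbf x|$. Hence, by Dynkin's formula,

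$$f^\pi=\mathbb E[h(\mathbf x)],\qquad \mathbb E[\mathcal L^u\Phi(\mathbf x)]=0, \tag{1}$$

for every $\Phi$ whose one-step increments are $O(1+|\mathbf x|)$.

## 3 A selection problem

### 3.1 Problem description

A planner holds a set $S$ of items from $\{1,\dots,K\}$. Item $k$ is *offered* at the epochs of an independent Poisson process of rate $a_k$, and then joins $S$ if absent. The planner may discard items instantly at any time. Holding $S$ costs $H(S)$ per unit time, and costs are discounted at rate $1$.

Write $a(S)=\sum_{k\in S}a_k$ and $A=\sum_ka_k$. The optimal cost $V$ is the unique solution of

$$V(S)=\min_{S'\subseteq S}Q(S'),\qquad Q(S)\triangleq\frac{H(S)+\sum_ka_kV(S\cup\{k\})}{1+A}. \tag{2}$$

Both $|V|$ and $|Q|$ are at most $\max|H|$. The losses from waiting and from discarding item $k$ are, respectively,

$$G(S)\triangleq H(S)+\sum_ka_k\,[V(S\cup\{k\})-V(S)]-V(S),\qquad D_k(S)\triangleq V(S\setminus\{k\})-V(S).$$

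Since $G=(1+A)(Q-V)$, both are nonnegative. If $G(S)>0$, the minimum in (2) is attained at a proper subset, so $D_k(S)=0$ for some $k\in S$.

The queue will only let us implement cost rates of the form

$$H(S)=(a(S)-\Lambda)^2+\sum_{k\in S}\ell_k . \tag{3}$$

Note that the same numbers $a_k$ serve as offer rates and as weights.

### 3.2 Games against nature

A *game* $\Gamma$ consists of a memory $Y\subseteq\{1,\dots,m\}$ and a directed graph without loops, where parallel arcs are allowed. Each arc is labeled *insert $i$*, *delete $i$* or *skip*. It is *enabled* if $i\notin Y$, if $i\in Y$, or always, respectively. Traversing it updates $Y$ as its label says.

There are three kinds of nodes. A *choice node* has at most two leaving arcs, and the player picks an enabled one. A *coin node* has two leaving skip arcs, and a fair coin picks one. A *terminal node* is accepting or rejecting. Play starts in configuration $(q_0,\emptyset)$, and $p(\Gamma)$ is the maximal probability of acceptance.

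The *signature* of a memory is

$$\chi(Y)\triangleq\sum_{i\in Y}(1,i,i^2)\in\mathcal B\triangleq\{0,\dots,m\}\times\{0,\dots,m^2\}\times\{0,\dots,m^3\}.$$

**Assumption 3.1**

(i) *The node $q_0$ has no entering arc. Its only leaving arc, $e_0$, enters a coin node.*

(ii) *Every arc entering a coin node is an insertion.*

(iii) *Every play reaches a terminal node within $T$ moves and has exactly $\theta$ tosses, for given integers $T\ge\theta\ge1$.*

(iv) *Each node $q$ carries a vector $\chi_q\in\mathcal B$, with $\chi_{q_0}=0$. Along an arc labeled insert $i$, delete $i$ or skip, this vector changes by $\chi(\{i\})$, $-\chi(\{i\})$ or $0$, respectively.*

By (iv), $\chi(Y)=\chi_q$ in every reachable configuration $(q,Y)$.

**Lemma 3.2** *Let $L\in\mathrm{EXP}$. From a word $w$ one can compute in polynomial time a game satisfying Assumption 3.1, with $T$ and $\theta$ in binary, such that $p(\Gamma)\ge3/4$ if $w\in L$ and $p(\Gamma)\le1/4$ otherwise. If $L\in\mathrm{PSPACE}$, then $T$ can be taken polynomial in $|w|$.*

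*Proof.* We use two published results on bounded-error public-coin interactive proofs, in which the verifier reads each coin and each bit of the prover's messages once.

- Every language in PSPACE has such a proof with a polynomial-time verifier (Shamir, 1992).
- Every language in P has such a proof with a polynomial-time, logarithmic-space verifier (Goldwasser et al., 2015).

For $L\in\mathrm{EXP}$, apply the second result to $L$ padded to exponential length, keeping the input head position in a binary counter. This gives a verifier using polynomial space and exponential time. In either case, repetition reduces the error to $1/4$. Counters enforce a time bound and pad the number of tosses to a fixed value. We also add a dummy toss at the start.

For fixed $w$, let the nodes record the verifier's finite control and head positions. Let $Y$ record the ones on its binary work tape. Reading cell $i$ is a choice node with arcs insert $i$ and delete $i$, exactly one of which is enabled. A forced move then writes the required value. A prover's bit is a choice node with two skip arcs. Each toss is preceded by inserting a spare cell and followed by deleting it. This gives (i)–(iii).

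For (iv), replace each node other than $q_0$ by one copy for each vector in $\mathcal B$. Omit the arcs that would leave $\mathcal B$, since these are never enabled in play. $\square$

The main result of this section is the following.

**Theorem 3.3** *Given a game satisfying Assumption 3.1, one can compute in polynomial time a selection problem of the form* (3) *and a rational $\bar v$ as follows. The $a_k$ and $\Lambda$ are positive integers, $\Lambda\le A$, and $1000\le A\le\mathrm{poly}(|\Gamma|,T)$. The $\ell_k$ lie in $[-1/2,1/2]$ and have a common denominator at most $A$. Further:*

(a) $D_2(\{2\})\ge1$ *and* $D_2(\{1,2\})\ge1$.

(b) *If $p(\Gamma)\ge3/4$, then $V(\emptyset)\le\bar v-1/A$ and $D_1(\{1,2\})\ge1/A$.*

(c) *If $p(\Gamma)\le1/4$, then $V(\emptyset)\ge\bar v+1/A$ and $G(\{1,2\})\ge1$.*

We first build a *core problem* whose cost rate is a general function of $a(S)$. We then add items that bring it into the form (3).

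### 3.3 Construction of the core problem

The *core items* are the $m$ memory cells and the following *control items*: three items $q^1,q^2,q^3$ for each node $q$, and one item $e$ for each arc $e$. If $e$ is the $j$th arc leaving $q$ and it enters $r$, its *list* is

$$(q^j,\ e,\ r^1,\ r^2,\ r^3).$$

We call $q^j$ the *tail item* of $e$. Different arcs have different tail items. Write $\mathsf s=q_0^1$ for the tail item of $e_0$.

A *pattern* is one of the following sets of control items. Each pattern $P$ has a signature $\chi_P$.

- A node $q\neq q_0$ has the pattern $\{q^1,q^2,q^3\}$, with signature $\chi_q$.
- An arc leaving $q$ has as patterns the initial segments of its list of lengths $2$ to $5$, with signature $\chi_q$.
- The arc $e_0$ also has the patterns $\emptyset$ and $\{\mathsf s\}$, with signature $0$.

A set $C$ of core items is *valid* if its control part is a pattern $P$ and its memory part has signature $\chi_P$.

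We now choose rates so that $a(C)$ determines validity. Let $n_c$ be the number of core items, and put

$$M=n_c^6+1,\qquad B=1000\,T^2M^9,\qquad \bar a=B+M^9 .$$

Give the $j$th control item the vector $(1,j,\dots,j^5,0,0,0)$, and give memory cell $i$ the vector $(0,\dots,0,1,i,i^2)$. For $\mathbf d=(d_0,\dots,d_8)$ define

$$\langle\mathbf d\rangle\triangleq B(d_0+d_6)+\sum_{j=0}^8d_jM^j .$$

An item $k$ with vector $\mathbf d_k$ gets the rate $a_k=\langle\mathbf d_k\rangle\in[B,\bar a]$. Let $A_c$ be the total rate of the core items. For each pattern put

$$z_P\triangleq\Big\langle\sum_{k\in P}\mathbf d_k+(0,\dots,0,\chi_P)\Big\rangle .$$

The map $\langle\cdot\rangle$ is linear. Reduction modulo $B$ shows that it is injective on $\{0,\dots,M-1\}^9$. By Newton's identities, a set of at most five integers is determined by its size and its first five power sums. Hence the $z_P$ are distinct, and

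$$a(C)=z_P\iff C\text{ is valid with pattern }P. \tag{4}$$

Also $z_\emptyset=0$ and $0\le z_P<B(m+6)\le A_c$.

Let $\gamma=1/(8TA_c)$, and set

$$\ell_P=\gamma\times\begin{cases}4\bar a&\text{if $P$ is the pattern of a coin node,}\\ -2\theta-1/2&\text{if $P$ is the pattern of an accepting node,}\\ -2\theta+1/2&\text{if $P$ is the pattern of a rejecting node,}\\ 0&\text{otherwise.}\end{cases}$$

Then $-1/2\le-3T\gamma\le\ell_P\le1/2$. The core problem has cost rate $F(C)=\ell_P$ if $C$ is valid with pattern $P$, and $F(C)=1/2$ if $C$ is invalid. Let $V^c$ and $Q^c$ solve its equations (2).

Holding $\emptyset$ is free, so $-3T\gamma\le V^c\le0$. For an invalid $C$ this gives

$$(1+A_c)Q^c(C)\ge \tfrac12-3T\gamma A_c>0 .$$

Therefore

$$V^c(C)=\min\{Q^c(C'):C'\subseteq C,\ C'\text{ valid}\}, \tag{5}$$

and there is an optimal core policy that holds only valid sets.

### 3.4 Analysis of the core problem

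Only one item is offered at a time. The next two lemmas show that this prevents the planner from breaking the rules of the game.

**Lemma 3.4** *Suppose $|Y'\setminus Y|\le1$ and $\chi(Y')-\chi(Y)$ is the change prescribed by some label. Then that label is enabled at $Y$ and transforms $Y$ into $Y'$.*

*Proof.* For skip, $Y'$ differs from $Y$ by at most one exchange, and equality of the sums excludes an exchange. For insert $i$, the first two coordinates force $i\notin Y$ and $Y'=Y\cup\{i\}$.

For delete $i$, either one element is removed, which must then be $i$, or some $j\notin Y$ is added and two elements $k,l\in Y$ are removed. In the latter case $i+j=k+l$ and $i^2+j^2=k^2+l^2$. This forces $j\in\{k,l\}$, a contradiction. $\square$

For a reachable configuration $(q,Y)$, let $p(q,Y)$ be the optimal acceptance probability. Let $t(q,Y)$ be the number of tosses still to be made, which is well defined by Assumption 3.1(iii). Put

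$$\phi(q,Y)\triangleq2\,[t(q,Y)-\theta]+\tfrac12-p(q,Y).$$

For an arc $e$ leaving $q$, let $\phi(e,Y)$ be the value of $\phi$ at the resulting configuration if $e$ is enabled, and $\phi(q,Y)$ otherwise. At a choice node, $\phi(e,Y)\ge\phi(q,Y)$. At a coin node with arcs $e_1,e_2$,

$$\phi(e_j,Y)<\phi(q,Y)\quad(j=1,2),\qquad \sum_{j=1}^2[\phi(e_j,Y)-\phi(q,Y)]=-4. \tag{6}$$

Call a set *legal* if it equals $P\cup Y$, where $(q,Y)$ is reachable and $P$ is a pattern of $q$ or of an arc leaving $q$. Give it the corresponding value of $\phi$, and let $\psi=\min(\phi,0)$. Before the first toss $\phi=1/2-p(\Gamma)$, and after it $\phi\le-3/2$. So $\psi$ is largest on the sets of $e_0$.

**Lemma 3.5** *Let $C$ be legal, let $k$ be a core item, and let $C'\subseteq C\cup\{k\}$ be valid. Then $C'$ is legal. Moreover $\psi(C')\ge\psi(C)$, unless $C$ has the pattern of a coin node, $k$ is an arc leaving that node, and $C'$ has a pattern of $k$ and the same memory as $C$.*

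*Proof.* Write $C=P\cup Y$ and $C'=P'\cup Y'$. If $P'$ belongs to $e_0$, then $Y'=\emptyset$, so $C'$ is legal and maximizes $\psi$. Assume from now on that it does not.

Suppose $P$ is the pattern of a node $q$. Since $|P'\setminus P|\le1$, either $P'=P$, or $P'$ belongs to an arc leaving $q$ and $k$ is that arc. In both cases the signature is unchanged, so $Y'=Y$ by Lemma 3.4. The claim follows.

Suppose $P$ belongs to an arc $e$ from $q$ to $r$. If $P'$ also belongs to $e$, then again $Y'=Y$, and $\psi$ is unchanged. Two possibilities remain.

1. $P'$ is the pattern of a node. It shares two items with $P$, so the node is $r$.
2. $P'$ belongs to an arc $e'\ne e$. Then $k=e'$ and the tail item of $e'$ lies in $P$, so $e'$ leaves $r$.

In both cases $\chi(Y')=\chi_r$. By Lemma 3.4, $e$ is enabled and leads to $(r,Y')$. Hence $C'$ is legal and $\phi(e,Y)=\phi(r,Y')$. This settles the first case.

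In the second case $k$ is a control item, so $Y'\subseteq Y$ and $e$ is not an insertion. By Assumption 3.1(ii), $r$ is a choice node. Thus $\phi(e',Y')\ge\phi(r,Y')$. $\square$

**Lemma 3.6**

(a) *If $p(\Gamma)\le1/4$, then $V^c(C)=0$ whenever $C\subseteq\{\mathsf s,k\}$ for some core item $k$.*

(b) *If $p(\Gamma)\ge3/4$, then $V^c(\emptyset)\le-\gamma/5$ and $V^c(\emptyset)-V^c(\{\mathsf s\})\ge\gamma/(5A_c)$.*

*Proof.* (a) For legal $C$, let $\psi_k(C)$ be the least value of $\psi$ on the valid subsets of $C\cup\{k\}$. We claim that

$$F(C)/\gamma+\sum_ka_k\,[\psi_k(C)-\psi(C)]\ge\psi(C). \tag{7}$$

Away from coin nodes, the sum is nonnegative by Lemma 3.5, and $F(C)/\gamma$ is either $0$ or $\psi(C)$. At a coin node, the sum is at least $-4\bar a$ by Lemma 3.5 and (6), while $F(C)/\gamma=4\bar a$. Since $\psi\le0$, (7) follows.

Let $\Delta$ be the maximum of $\gamma\psi-Q^c$ over legal sets. By (5) and Lemma 3.5, $V^c(C\cup\{k\})\ge\gamma\psi_k(C)-\Delta$. Substituting into (2) and using (7) gives $\Delta\le A_c\Delta/(1+A_c)$. Hence $\Delta\le0$.

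If $p(\Gamma)\le1/4$, then $\psi(\{\mathsf s\})=0$, and Lemma 3.5 gives $V^c(\{\mathsf s,k\})\ge0$. The claim follows because $V^c$ is nonpositive and nonincreasing under inclusion.

(b) Starting from $\emptyset$, let the planner play the game as follows, discarding all offers not mentioned.

- Along an arc, it collects the missing items of the list in order, and then the memory cell if the arc is an insertion. It then discards items so as to hold the legal set of the next node.
- At a choice node, it waits for the item of an optimal enabled arc. At a coin node, it takes whichever of the two arc items is offered first. In both cases it keeps only the tail item among the three node items.
- At a terminal node, it stays forever.

Each move takes at most six waits of mean at most $1/B$. So the expected time to reach a terminal node is at most $6T/B$. Discounting therefore raises the expected terminal cost by at most $3T\gamma\cdot6T/B$.

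Put $\xi=\bar a/B-1=1/(1000T^2)$. Each toss costs at most $2(1+\xi)\gamma$ in expectation, and its probabilities are within $\xi$ of $1/2$. By coupling with fair tosses, the acceptance probability is at least $p(\Gamma)-\theta\xi$. Hence

$$V^c(\emptyset)/\gamma\le\tfrac12-p(\Gamma)+3\theta\xi+18T^2/B\le-\tfrac15 .$$

The only valid singleton is $\{\mathsf s\}$. So $V^c(\{k\})=V^c(\emptyset)$ for $k\ne\mathsf s$, and (2) gives $V^c(\emptyset)=a_{\mathsf s}[V^c(\{\mathsf s\})-V^c(\emptyset)]$. This yields the second inequality. $\square$

### 3.5 Balancing items

*Proof of Theorem 3.3.* Let

$$\Lambda=320\,TA_c^5,\qquad \zeta\triangleq 2A_c^3/\Lambda=\gamma/(20A_c).$$

For each pattern $P$, add a *balancing item* with rate $\Lambda-z_P$ and linear coefficient $\ell_P$. Core items have $\ell_k=0$. Number the items so that $\mathsf s$ is item $1$ and the balancing item of $\emptyset$ is item $2$. The stated size bounds are immediate, and $\zeta\ge1/A$.

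Let $C$ be the core part of a set $S$. We compare $H(S)$ with $F(C)$.

- If $S$ has exactly one balancing item, that of $P$, then $H(S)=(a(C)-z_P)^2+\ell_P$. By (4), this equals $F(C)$ if $C$ is valid with pattern $P$. Otherwise it is at least $1/2$.
- If $S$ has none, then $H(S)\ge(\Lambda-A_c)^2$.
- If $S$ has $j\ge2$ of them, then $a(S)-\Lambda\ge j$, so $H(S)\ge j^2-j/2$.

In all cases $H(S)\ge F(C)$, and hence $V(S)\ge V^c(C)$.

Conversely, suppose $S$ contains a balancing item. Follow the optimal core policy, and always hold exactly one balancing item. Exchange it for the one matching the current pattern when that is offered. A mismatch begins only at time $0$ or at a core offer, and the expected discounted number of these epochs is $1+A_c$. The matching item arrives at rate at least $0.9\Lambda$. During a mismatch, $H-F\le A_c^2+1$. Since $A_c\ge1000$, the total excess cost is at most $\zeta$. Thus

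$$V^c(C)\le V(S)\le V^c(C)+\zeta\qquad\text{if $S$ contains a balancing item.} \tag{8}$$

Now consider starting without a balancing item. Let $A_b\in[\Lambda,A_c\Lambda]$ be the total rate of these items, and let $\tau$ be the time of their first offer. Put

$$\kappa\triangleq\Lambda^2\,\mathbb E\int_0^\tau e^{-t}dt=\frac{\Lambda^2}{1+A_b}\ge4 .$$

Before $\tau$ we have $H-F\ge\Lambda^2/2$. So $V(C)\ge V^c(C)+\kappa/2$ for every core set $C$. With (8), this proves (a).

Starting from $\emptyset$ we can be more precise. Before $\tau$, the difference $H-F$ equals $\Lambda^2$ until the first core offer, and stays within $3\Lambda A_c$ of $\Lambda^2$ afterwards. The expected time spent after the first core offer and before $\tau$ is at most $A_c/\Lambda^2$. Under every policy, then, $\mathbb E\int_0^\tau e^{-t}(H-F)\,dt$ is within $3A_c^2/\Lambda\le\zeta$ of $\kappa$. Treating the time after $\tau$ as in (8) gives

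$$|V(\emptyset)-\kappa-V^c(\emptyset)|\le2\zeta .$$

Set $\bar v=\kappa-3\zeta$. Since $\gamma/5=4A_c\zeta$, Lemma 3.6 yields the bounds on $V(\emptyset)$ in (b) and (c).

In case (b), (8) and Lemma 3.6(b) give $D_1(\{1,2\})\ge4\zeta-\zeta\ge1/A$.

In case (c), $V(\{1,2,k\})=0$ for every item $k$. Indeed, it is at least $0$ by (8) and Lemma 3.6(a), and at most $0$ because $H(\{2\})=0$. Hence $G(\{1,2\})=H(\{1,2\})=a_1^2\ge1$. $\square$

## 4 Application to the scheduling problem

### 4.1 Construction of the instances

Take the selection problem of Theorem 3.3. Each item becomes a *standard product*. Holding the item will mean leaving that product out of stock, and discarding it will mean restocking. Product $0$ is slow, and its production time plays the role of the discounting horizon. Let

$$\beta=A^{-9},\qquad\varepsilon=A^{-19},\qquad\delta=A^{-51}=\varepsilon^2\beta A^{-4},$$

$$\lambda_0=\varepsilon\beta,\quad\mu_0=\varepsilon,\qquad\lambda_k=\varepsilon a_k,\quad\mu_k=1\quad(k\ge1).$$

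Product $0$ has load $\beta$, and the standard products have total load $\varepsilon A=\beta^2$. Put

$$\tilde c_k\triangleq\lambda_k+\varepsilon^2(2\Lambda a_k-\ell_k)\in[\lambda_k,2\lambda_k],\qquad k\ge1 .$$

For (F1) and (F2), take

$$\nu=\varepsilon^2A^3,\qquad b_0=\nu/\varepsilon,\quad c_0=1,\qquad b_k=1+\nu,\quad c_k=\tilde c_k-\nu\ge\lambda_k/2\quad(k\ge1).$$

For (F3), take

$$\nu=1,\qquad h_0(j)=j/\varepsilon,\qquad h_k(j)=\max\{(1-\tilde c_k)j,\ 2j-1-\tilde c_k\}\quad(k\ge1).$$

In (F3) we redefine $x_k$, for $k\ge1$, as the queue length minus one. The state space and dynamics are then those of (F1).

Define

$$n=\sum_{k\ge1}x_k^+,\qquad\sigma=\{k\ge1:x_k\ge0\},\qquad y=x_0^+,\qquad W=n+|\sigma|+y/\varepsilon .$$

Thus $W$ is the workload. Call product $k\ge1$ *overstocked* if $x_k\le-2$, and product $0$ overstocked if $x_0\le-1$. Let $\Omega$ be the set of overstocked products. It can be nonempty only in (F2).

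In all three families the cost rate is, up to an explicit additive constant,

$$h=n+\sum_{k\ge1,\,k\notin\sigma}\tilde c_k+\nu W+h_\Omega . \tag{9}$$

Here $h_\Omega\ge\sum_{k\in\Omega}c_k$ is the cost of the excess stock, and it is zero if $\Omega=\emptyset$. We use the normalization (9) throughout this section.

Working on a standard product $k$ is a *fill* if $x_k\ge1$ and a *restock* if $x_k=0$. An action is *void* if it is idling or if its completion would leave $W$ unchanged. We write $1_{\rm fill}$, $1_{\rm rest}$ and $1_{\rm void}$ for the corresponding indicators.

### 4.2 Cost decomposition

Write $\lambda_\sigma=\sum_{k\in\sigma}\lambda_k$. We use the test function $\Phi=\Phi_1+\frac{\nu}{1-\rho}\Phi_2+\Phi_3$, where

$$\Phi_1=\tfrac12n(n+1)+\lambda_\sigma n,\qquad\Phi_2=\tfrac12\big(W^2+n+|\sigma|+y/\varepsilon^2\big),\qquad\Phi_3=\varepsilon V(\sigma)1\{y\ge1\}.$$

Suppose first that $\Omega=\emptyset$. Below, sums over $k\notin\sigma$ run over standard products.

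The total backorder level $n$ increases at rate $\lambda_\sigma$. Direct calculation gives $n+\mathcal L^u\Phi_1=\lambda_\sigma+\lambda_\sigma^2+J$, where

$$J\triangleq n(1-1_{\rm fill})-n\lambda_u1_{\rm rest}+\lambda_\sigma(n-1_{\rm fill})+n\sum_{k\notin\sigma}\lambda_k^2\ \ge\ \tfrac12n(1-1_{\rm fill})+n\sum_{k\notin\sigma}\lambda_k^2 . \tag{10}$$

By the choice of $\tilde c_k$,

$$n+\sum_{k\notin\sigma}\tilde c_k+\mathcal L^u\Phi_1=\sum_{k\ge1}\tilde c_k+\varepsilon^2[H(\sigma)-\Lambda^2]+J . \tag{11}$$

For $\Phi_2$, demands contribute $\beta^2(W+1)+\beta(W+1/\varepsilon)$, and every nonvoid action contributes $-W$. Hence

$$W+\frac{\mathcal L^u\Phi_2}{1-\rho}=\bar W+\frac{W1_{\rm void}}{1-\rho},\qquad\bar W\triangleq\frac{\beta^2+\beta/\varepsilon}{1-\rho}. \tag{12}$$

For $\Phi_3$, the definition of $G$ gives $H(\sigma)+\varepsilon^{-2}\mathcal L^u\Phi_3=Z+R$, where

$$Z\triangleq\big[G(\sigma)+\varepsilon^{-1}D_u(\sigma)1_{\rm rest}\big]1\{y\ge1\}\ge0,$$

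$$R\triangleq[H(\sigma)+\beta V(\sigma)]\,1\{y=0\}+V(\sigma)\,1\{y\ge1,\ (y,u)\ne(1,0)\}.$$

In a general state, a demand for an overstocked product does not change $\Phi$. Let $\nabla_k\Phi$ be the change in $\Phi$ when $k\ge1$ is added to $\sigma$ or, for $k=0$, when $y$ rises from $0$ to $1$. Put

$$\Theta\triangleq h_\Omega-\sum_{k\in\Omega}\lambda_k\nabla_k\Phi,\qquad I\triangleq\mathbb E[W1_{\rm void}],\qquad\omega\triangleq\mathbb P(\Omega\ne\emptyset).$$

Adding the three identities and using (1), every admissible policy satisfies

$$f^\pi=\sum_{k\ge1}\tilde c_k-\varepsilon^2\Lambda^2+\nu\bar W+\frac{\nu I}{1-\rho}+\varepsilon^2\,\mathbb E[Z+R]+\mathbb E[J+\Theta]. \tag{13}$$

It remains to estimate the terms involving $R$ and $\Theta$.

**Lemma 4.1** *Under any admissible policy, $\mathbb P(W>0)\le\rho+I$ and*

$$\big|\mathbb E[R]-(1-\beta)\Lambda^2-\beta V(\emptyset)\big|\le20A^2(\beta^2+I+\omega).$$

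*Proof.* Apply (1) to $n+|\sigma|$, to $y$, and to $1\{y\ge1\}$. This gives

$$\begin{gathered}\mathbb P(\text{fill or restock})\le\beta^2,\\ \mathbb P(y\ge1,u=0)=\beta\,\mathbb P(x_0\ge0),\qquad\mathbb P(y=1,u=0)=\beta\,\mathbb P(x_0=0).\end{gathered} \tag{14}$$

So nonvoid actions have probability at most $\rho$. Since $W\ge1$ whenever $W>0$, the first claim follows. Consequently

$$\beta(1-\rho-I-\omega)\le\mathbb P(y=1,u=0)\le\mathbb P(W>0)\le\beta+\beta^2+I .$$

Put $\vartheta=3\beta^2+2I+\omega$. Then $\mathbb P(W=0)$ is within $\vartheta$ of $1-\beta$. Also, the probability that neither $\{W=0\}$ nor $\{y=1,u=0\}$ occurs is at most $\vartheta$.

On the first of these events $R=\Lambda^2+\beta V(\emptyset)$, and on the second $R=0$. Everywhere $|R|\le3A^2$, because $|H|,|V|\le2A^2$. The quantity to be bounded is therefore at most $6A^2\vartheta+2A^2\beta^2$. $\square$

**Lemma 4.2** *Under any admissible policy,*

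$$\mathbb E[J+\Theta]\ge\varepsilon\omega/8-\nu I/4-5\varepsilon^2\beta^2A^4 .$$

*Proof.* In (F1) and (F3) we have $\Theta=0$, $\omega=0$ and $J\ge0$. So consider (F2), where $\nu=\varepsilon^2A^3$. Let $W^\circ=(W-1/\varepsilon)^+$.

Let $k\ge1$ be overstocked. Since $\nabla_k\Phi_3\le0$,

$$\lambda_k\nabla_k\Phi\le n\lambda_k^2+2\nu\lambda_k(W+1)\le n\lambda_k^2+2\nu\lambda_kW^\circ+\lambda_k/4 .$$

If product $0$ is overstocked, then $W\le n+K$, and

$$\lambda_0\nabla_0\Phi\le2\nu\beta(n+K+1/\varepsilon)+2\varepsilon^2\beta A^2\le2\nu\beta n+1/2 .$$

Recall that $c_k\ge\lambda_k/2\ge\varepsilon/2$ and $c_0=1$. With (10), we obtain

$$J+\Theta\ge\tfrac12n(1-1_{\rm fill})+\tfrac\varepsilon4 1\{\Omega\ne\emptyset\}-2\nu\beta^2W^\circ-2\nu\beta n . \tag{15}$$

Overstock only lowers $\mathcal L^u\Phi_2$, so (1) and (12) give $\mathbb E[W]\le\bar W+2I$. By (14), $\mathbb P(y\ge1)\ge\beta(1-\omega)$. Further, $W^\circ\le W-1\{y\ge1\}/\varepsilon$ and $\bar W-\beta/\varepsilon\le2A$. Therefore

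$$\mathbb E[W^\circ]\le2A+2I+\beta\omega/\varepsilon .$$

Applying (1) to $n(n+1)/2$ gives $\mathbb E[n1_{\rm fill}]\le\beta^2(\mathbb E[n]+1)$. Therefore

$$\mathbb E[n]\le2\beta^2+2\,\mathbb E[n(1-1_{\rm fill})].$$

Substituting both bounds into the expectation of (15) proves the lemma. $\square$

### 4.3 Matching lower and upper bounds

Define

$$g\triangleq\sum_{k\ge1}\tilde c_k+\nu\bar W+\varepsilon^2\beta\,[V(\emptyset)-\Lambda^2],\qquad\Sigma\triangleq Z+W1_{\rm void}+1\{\Omega\ne\emptyset\}\ge0 .$$

**Proposition 4.3**

(a) *Every admissible policy satisfies $f^\pi\ge g-\delta/2+\varepsilon^2\,\mathbb E[\Sigma]$.*

(b) *Some admissible stationary policy satisfies $f^\pi\le g+\delta/2$.*

*In particular, $|f^*-g|\le\delta/2$, and $\delta$-optimal stationary policies exist.*

*Proof.* (a) By (13) and Lemmas 4.1 and 4.2,

$$f^\pi\ge g+\varepsilon^2\mathbb E[Z]+\big(\tfrac34\nu-20\varepsilon^2A^2\big)I+\big(\tfrac\varepsilon8-20\varepsilon^2A^2\big)\omega-6\varepsilon^2\beta^2A^4 .$$

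Since $A\ge1000$, both coefficients in parentheses exceed $\varepsilon^2$. The last term has magnitude $6\delta/A\le\delta/2$.

(b) Use the first applicable rule below.

1. If $n\ge1$, fill a backorder.
2. If $y\ge1$ and $G(\sigma)=0$, work on product $0$.
3. If $y\ge1$ and $G(\sigma)>0$, restock a product $k\in\sigma$ with $D_k(\sigma)=0$.
4. If $\sigma\ne\emptyset$, restock any product in $\sigma$. Otherwise idle.

This policy conserves the workload $W$, so it is stable and $I=0$. It never creates overstock, so $\omega=0$ and $\mathbb E[\Theta]=0$.

The level $n$ rises at rate at most $\beta^2$ and falls at rate $1$ when positive. Comparison with an $M/M/1$ queue gives $\mathbb E[n]\le2\beta^2$ and $\mathbb E[(n-1)^+]\le2\beta^4$. Hence

$$\mathbb E[J]\le4(\varepsilon A)^3=4\varepsilon^2\beta^2A^2 . \tag{16}$$

Finally, $Z$ vanishes except during fills and restocks, where $Z\le G(\sigma)\le5A^3$. By (14), $\mathbb E[Z]\le5A^3\beta^2$. Now (13) and Lemma 4.1 give

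$$f^\pi\le g+\varepsilon^2\beta^2(5A^3+24A^2)\le g+\delta/2 .\qquad\square$$

### 4.4 Hardness of the optimal cost and of the optimal action

*Proof of Theorem 2.2.* Apply Lemma 3.2, Theorem 3.3 and the construction of Section 4.1. Define $\bar f$ by replacing $V(\emptyset)$ with $\bar v$ in the formula for $g$. By Theorem 3.3, $g\le\bar f-A^3\delta$ if $w\in L$, and $g\ge\bar f+A^3\delta$ otherwise. Proposition 4.3 gives the claims about $f^*$. Undoing the normalization (9) shifts $f^*$ and $\bar f$ by the same known constant.

All the quantities in part (c) are bounded by a fixed power of $A$. Since $A$ is polynomial in $|w|$ when $T$ is, part (c) follows.

We turn to the actions. Let $\mathbf x^0$ be the state with $W=0$ and $\Omega=\emptyset$. Let $\mathbf x^1,\mathbf x^2,\mathbf x^3$ be the states reached from it by successive demands for products $0$, $2$ and $1$. They have $y=1$ and $n=0$, with $\sigma=\emptyset$, $\{2\}$ and $\{1,2\}$, respectively. Set $\mathbf x^\star=\mathbf x^3$.

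Let $\pi$ be stationary and $\delta$-optimal. By Proposition 4.3,

$$\mathbb E[\Sigma]\le\frac{2\delta}{\varepsilon^2}=\frac{2\beta}{A^4}<\frac{\beta}{16A^3}. \tag{17}$$

Lemma 4.1 then gives $\mathbb P(\mathbf x^0)\ge1-\rho-I-\omega\ge1/2$.

Call an action in $\mathbf x^1$, $\mathbf x^2$ or $\mathbf x^3$ *costly* if it has $\Sigma\ge1/(\varepsilon A)$. Void actions are costly, because $W\ge1/\varepsilon$. Restocking product $2$ is costly by Theorem 3.3(a). If $w\in L$, restocking product $1$ is costly by Theorem 3.3(b).

Write the steady-state probability flow into $\mathbf x^j$ as $2\varepsilon A\,m_j$. By (1), it equals the flow out. The flow from $\mathbf x^0$ shows that $m_1\ge\beta/(4A)$. We use two observations.

- The rate of leaving any state is at most $2$. So if $\pi$ takes a costly action in $\mathbf x^j$, then $\mathbb E[\Sigma]\ge m_j$.
- If $\pi$ works on product $0$ in $\mathbf x^j$, the rate of leaving is at most $2\varepsilon A$. So $\mathbb P(\mathbf x^j)\ge m_j$ and, for $j\le2$, $m_{j+1}\ge m_j/(2A)$.

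By (17), $\pi$ must therefore work on product $0$ in $\mathbf x^1$, and then also in $\mathbf x^2$. It follows that $m_3\ge\beta/(16A^3)$, so the action in $\mathbf x^3$ is not costly.

If $w\in L$, this leaves only product $0$. If $w\notin L$, working on product $0$ would give $\mathbb E[\Sigma]\ge m_3\,G(\{1,2\})\ge m_3$ by Theorem 3.3(c), contradicting (17). This leaves only product $1$. $\square$

## 5 Computation of the optimal cost and of hedging points

### 5.1 An exponential-time algorithm

*Proof of Theorem 2.3.* Let $V_\alpha$ be the optimal cost under discount rate $\alpha\in(0,1]$. It grows at most linearly and satisfies

$$\alpha V_\alpha=\min_u\,[h+\mathcal L^uV_\alpha]. \tag{18}$$

Below, $C$ denotes bounds of the form $2^{\mathrm{poly}(N)}$ that do not depend on $\alpha$.

One can steer the system from $\mathbf x$ to $\mathbf x'$ by idling until $\mathbf X\ge\mathbf x'$, and then working on products with $X_k>x'_k$ until none is left. The first phase lasts for a maximum of Erlang times, and the second is a busy period of a stable $M/G/1$ queue. Their second moments give

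$$V_\alpha(\mathbf x)\le V_\alpha(\mathbf x')+C(1+|\mathbf x|^2+|\mathbf x'|^2). \tag{19}$$

Next, $V_\alpha(\mathbf x-\mathbf e_k)\le V_\alpha(\mathbf x)$ when $x_k\ge1$. To see this, let the system started at $\mathbf x-\mathbf e_k$ copy the one started at $\mathbf x$, except that it idles while the other makes its first unit of product $k$. Its cost rate is no larger until the two systems merge.

So some policy $\pi_\alpha$ attaining the minimum in (18) never idles while there are backorders. Under it, the workload $\sum_k(x_k+s_k)/\mu_k$ has bounded jumps, and has drift $-(1-\rho)$ above the level $\sum_ks_k/\mu_k$. The usual exponential drift bound shows that $\pi_\alpha$ is admissible, with $\mathbb E|\mathbf x|^2\le C$ in steady state. In particular $f^*\le C$.

Since $V_\alpha(\mathbf x)\to\infty$ as $|\mathbf x|\to\infty$, it has a minimizer $\mathbf x^\circ$. By (1) and (18),

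$$h(\mathbf x^\circ)\le\alpha V_\alpha(\mathbf x^\circ)\le f^*\le f^{\pi_\alpha}=\alpha\,\mathbb E[V_\alpha(\mathbf x)],$$

where the expectation is under $\pi_\alpha$. Assumption 2.1 then gives $|\mathbf x^\circ|\le C$. With (19), we obtain $|f^*-\alpha V_\alpha(\mathbf 0)|\le\alpha C$.

Take $\alpha=\min\{1,\delta/(2C)\}$. After uniformization, $j=2^{\mathrm{poly}(N)}$ steps of value iteration compute $\alpha V_\alpha(\mathbf 0)$ to within $\delta/2$. They involve at most $(2j+1)^{K+1}=2^{\mathrm{poly}(N)}$ states. $\square$

### 5.2 The best hedging point for the MPI policy

The policy of Niño-Mora (2004) with hedging point $\mathbf i$ idles when $\mathbf x\le\mathbf i$. Otherwise it selects, among the products with $x_k>i_k$, one with the largest index

$$\mu_k\,\mathbb E[h_k(L_k+x_k)-h_k(L_k+x_k-1)].$$

Here $L_k$ is the stationary queue length of product $k$ when served alone. That paper searches for $\mathbf i$ by changing one coordinate at a time by one unit, supporting this with a convexity conjecture (its Conjecture 3.13). The next result shows that such a search need not find the optimum, whichever interpolation is used in the conjecture.

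**Proposition 5.1** *Consider pure MTS instances with linear costs and $\mu_k=b_k=s_k=1$ for all products. Finding a hedging point that minimizes the LRA cost of the MPI policy is NP-hard. With two products, a strict local minimum under unit changes of one coordinate need not be a global minimum.*

*Proof.* Take a SUBSET SUM instance with positive integers $a_1,\dots,a_K$ and a positive integer target $\Lambda\le A$. Use only products $1,\dots,K$, with

$$\varepsilon=1/(20A^3),\qquad\lambda_k=\varepsilon a_k,\qquad c_k=\lambda_k+2\varepsilon^2\Lambda a_k .$$

Identify a hedging point $\mathbf i\in\{-1,0\}^K$ with $S=\{k:i_k=0\}$, and let $f(S)$ be the cost of the resulting policy.

The index equals $1$ when $x_k\ge1$, and equals $\lambda_k-c_k(1-\lambda_k)<1$ when $x_k=0$. So the policy fills backorders first, and $0\le\mathbb E[J]\le4(\varepsilon A)^3$ as in (16). In steady state it idles with probability $1-\varepsilon A$, and then $\sigma=S$. Identity (11), with all $\ell_k=0$, gives

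$$\Big|f(S)-\sum_kc_k+\varepsilon^2\Lambda^2-\varepsilon^2(a(S)-\Lambda)^2\Big|\le5\varepsilon^3A^3=\varepsilon^2/4 .$$

Thus $f$ preserves strict inequalities between the integers $(a(S)-\Lambda)^2$. A best hedging point therefore solves the SUBSET SUM instance.

For $(a_1,a_2)=(2,3)$ and $\Lambda=3$, these integers are $9,1,0,4$ at $S=\emptyset,\{1\},\{2\},\{1,2\}$, respectively. So $\{1\}$ is strictly better than both of its neighbors, and strictly worse than $\{2\}$. $\square$
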